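# Beyond Minimum Volume: Which Objectives Identify the Label Noise Transition Matrix?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which objectives identify the noise transition matrix $T$ without anchor points. Lin et al. (2023) describe existing estimators as *Minimum Geometric Envelope Operators* (MGEO), which enclose the noisy posteriors in the simplex that is smallest in some metric, and they ask whether sample means can replace the envelope. We first prove a rigidity theorem for three or more classes. Any metric that identifies $T$ under the sufficiently scattered assumption must rank simplices by volume. Any sample mean objective that does so must be a monotone function of the volume on enclosing simplices, and must put an infinite penalty on a single overconfident posterior. We then show that a small margin in the assumption removes this obstruction. Our estimator, *COnvex Bilevel Estimation* (COBE), uses sample means of the raw labels and has a concave outer objective for every inner model class. Its envelope form identifies every $T$ with noise rates at most $\eta<2/5$ once the scattering radius is enlarged by more than the factor $\sqrt{1+\eta^2/(1-2\eta)^2}$, for any number of classes. No metric that is convex in $T^{-1}$ can do this with a factor below $\sqrt{1+\eta^2/2}$. We also prove a finite-sample bound, and exact recovery when a constant fraction of the posteriors is wrong.

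## 1 Introduction

Large training sets are usually labelled by crowd workers or automatic rules, and many of their labels are wrong. A classifier trained on such data can still be statistically consistent if the loss is corrected with the noise transition matrix (Natarajan et al., 2013; Patrini et al., 2017). That matrix has to be estimated from the same noisy data.

Let $X$ be the input, $Y\in[K]$ the clean label and $\tilde Y$ the observed label. Under class-dependent noise, $T^*_{ij}=P(\tilde Y=i\mid Y=j,X=x)$ does not depend on $x$. The clean posterior $q(x)$ and the noisy posterior $g(x)$ then satisfy $g(x)=T^*q(x)$. Every noisy posterior therefore lies in the simplex $\mathrm{conv}(T^*)$ spanned by the columns of $T^*$.

Early methods locate the vertices of this simplex through anchor points (Liu & Tao, 2016; Patrini et al., 2017). Li et al. (2021) instead take the enclosing simplex of minimum volume, which is correct when the posteriors are sufficiently scattered. Lin et al. (2023) observe that both methods minimize some metric over enclosing simplices, and show that one inaccurate posterior can cause a constant error. They propose ROBOT, a bilevel method built from sample means. Its guarantee assumes that the true posterior also minimizes a robust loss, which often fails (de Juan et al., 2026).

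This leaves two questions. Can a metric other than the nonconvex volume work without anchor points? Can a sample mean? We show that both answers are no under the sufficiently scattered assumption. Both become yes under a slightly stronger assumption: at a noise rate of 20%, it suffices to enlarge the scattering radius by 6%.

**Contribution.**

- We characterize all metrics that identify $T$ under sufficient scattering, with no continuity or invariance assumption (Theorem 1). We extend the characterization to sample mean objectives (Theorem 2). It was known that the volume works, and we show that it is the only choice.
- We give a convex envelope, find its identifiability condition up to boundary cases (Theorem 3), and show that the margin it needs has the optimal order among convex metrics (Corollary 1, Proposition 1).
- We turn this envelope into a bilevel estimator that needs no fitted posterior, and bound its error in finite samples (Theorem 4). When fitted posteriors are used, it is one explicit convex program, and a constant fraction of arbitrary outliers causes no error (Proposition 2).

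## 2 The Rigidity of MGEO

**Preliminaries.** Throughout, $K\ge3$, $\Delta$ is the probability simplex and $u=\mathbf 1/K$. Let $\mathcal A$ be the affine space of $K\times K$ matrices whose columns sum to one. Let $\mathcal T\subset\mathcal A$ be the open set of invertible matrices with positive entries. We write $\mathrm{vol}(T)=|\det T|$, $M_j$ for row $j$ of a matrix $M$, and $\|M\|_1$ for its largest absolute column sum.

A *model* consists of an invertible stochastic matrix $T^*$ and the law of $q(X)$, whose support we denote by $\mathcal Q$. The model is *finite* if $\mathcal Q$ is finite. Its *noise rates* are the numbers $1-T^*_{jj}$, and $\mu$ denotes the law of $g(X)$.

**Definition 1** (Scattering). *Let $B_R$ be the ball in the plane $\mathbf 1^\top q=1$ with center $u$ and radius $R/\sqrt{K(K-1)}$. A model is $R$-scattered if $\mathrm{conv}(\mathcal Q)\supseteq\Delta\cap B_R$. It is sufficiently scattered if this holds for some $R>1$.*

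The ball $B_1$ is inscribed in $\Delta$, and anchor points correspond to $R=K-1$. This is the uniform purity condition of C.-H. Lin et al. (2015). It implies the conditions of Fu et al. (2015) and Li et al. (2021), so our negative results also hold under theirs.

**Definition 2** (Identifying objective). *Let $\mathcal D\subseteq\mathcal T$ be open and nonempty. An objective $J(T,\mu)$ is identifying on $\mathcal D$ if, for every finite sufficiently scattered model with $T^*\in\mathcal D$, we have $J(T^*,\mu)<J(T,\mu)$ for all $T\in\mathcal D$ that are not column permutations of $T^*$.*

### 2.1 Volume Is the Only Metric

The MGEO with metric $\mathcal M$ has the objective
$$J(T,\mu)=\begin{cases}\mathcal M(T),&\mathrm{supp}(\mu)\subseteq\mathrm{conv}(T),\\+\infty,&\text{otherwise.}\end{cases}\tag{1}$$
With anchor points, every metric that increases strictly under inclusion recovers $T^*$. Without them, this freedom disappears.

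**Theorem 1** (Rigidity of MGEO). *Let $\mathcal M:\mathcal T\to\mathbb R$ be any function. Objective (1) is identifying on $\mathcal T$ if and only if*
$$\mathrm{vol}(T)<\mathrm{vol}(T')\ \Longrightarrow\ \mathcal M(T)<\mathcal M(T')\qquad\text{for all }T,T'\in\mathcal T.$$

See Appendix A.3 for the proof. An identifying metric can thus differ from the volume only in how it breaks ties.

The idea is as follows. If $\mathrm{conv}(T')$ contains the inscribed ellipsoid of $\mathrm{conv}(T)$ in its interior, some scattered model forces the metric to prefer $T$. This compares very few pairs directly. However, the small motions that slide each facet's centroid within that facet do not commute, and their commutators supply the remaining volume-preserving motions. Chains of direct comparisons therefore reach every simplex of smaller volume.

### 2.2 Sample Means and Their Limitation

**Definition 3** (Sample mean objective). *A sample mean objective has the form $J(T,\mu)=\mathbb E_{g\sim\mu}\,\rho(T,g)$, where $\rho$ takes values in $\mathbb R\cup\{+\infty\}$ and $\rho(\cdot,g)$ is finite and continuous on $\{T:g\in\mathrm{conv}(T)\}$.*

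**Example (bilevel methods).** If the inner model can represent any function, the inner problem of ROBOT separates over inputs. Its solution is $f_T(g)=\arg\min_{f\in\Delta}-\sum_i g_i\log(Tf)_i$. The outer loss is then a sample mean objective with $\rho(T,g)=\sum_i g_i\,\ell_{\rm rob}(f_T(g),i)$.

**Theorem 2** (Rigidity of sample means). *Suppose a sample mean objective is identifying on $\mathcal D$.*

*(a) Let $T\in\mathcal D$, let $t$ be one of its columns, and let $\bar t$ be the mean of the others. Then $\rho(T,\,t+\epsilon(t-\bar t))=+\infty$ for all small $\epsilon>0$.*

*(b) For each $g$, the function $\rho(\cdot,g)$ is locally a nondecreasing function of the volume on $\{T\in\mathcal D:g\in\mathrm{int\,conv}(T)\}$.*

*(c) If $\mathcal D=\mathcal T$, then $\rho(T,g)\le\rho(T',g)$ whenever both simplices contain $g$ and $\mathrm{vol}(T)\le\mathrm{vol}(T')$.*

See Appendix A.4 for the proof. By (c), an enclosing simplex of minimum volume minimizes every identifying sample mean among enclosing simplices. By (a), the sensitivity to one overconfident posterior cannot be designed away.

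Parts (a) and (b) hold even if $\mathcal D$ contains only matrices with noise rates below 1%. The proof of (a) uses only models with anchor points. Since the loss of ROBOT is finite, ROBOT with an unrestricted inner model fails on some of these models. The hypotheses of its identifiability theorem must exclude them.

**Remark 1.** The proof of (b) applies to $J(\cdot,\mu)$ for any objective that, on enclosing simplices, is continuous in $T$ and under mixing of $\mu$. It therefore also rules out the pairwise total variation criterion of Zhang et al. (2021) and the trace criterion of Tanno et al. (2019), since neither is locally a function of the volume.

## 3 COnvex Bilevel Estimation (COBE)

The proofs in Section 2 use models with $R$ arbitrarily close to one, and models whose informative posteriors have arbitrarily small mass. We now show what a margin in these two quantities provides.

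### 3.1 Methods

Write $A=T^{-1}$ and $A^*=(T^*)^{-1}$. The envelope constraint $Ag\ge0$ is linear in $A$, and the only source of nonconvexity in volume minimization is $\log|\det A|$. We replace it by
$$\Phi(A)=\sum_{j}\varphi(A_{jj}),$$
where $\varphi$ is concave and differentiable, with every $A^*_{jj}$ in its open domain. Our default is $\varphi=\log$. The resulting MGEO is the convex program
$$\max_{A\in\mathcal A}\ \Phi(A)\quad\text{s.t.}\quad Ag\ge0\ \text{ for all }g\in\mathrm{supp}(\mu).\tag{2}$$

Next we remove the posterior. Since $(Ag(x))_j=\mathbb E[A_{j\tilde Y}\mid X=x]$, the constraint is violated exactly when some set of inputs gives $A_{j\tilde Y}$ a negative mean. An inner learner can search for that set.

Given i.i.d. samples $(x_i,\tilde y_i)_{i\le n}$, put $y_i=e_{\tilde y_i}$. For a class $\mathcal H$ of $\{0,1\}$-valued functions and a weight $\lambda>0$, COBE solves
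$$\begin{aligned}&\max_{A\in\mathcal A}\ \hat F(A):=\Phi(A)+\frac{\lambda}{n}\sum_{j=1}^K\sum_{i=1}^n h^A_j(x_i)\,(Ay_i)_j\\&\ \text{s.t. }\ h^A_j\in\arg\min_{h\in\mathcal H}\sum_{i=1}^n h(x_i)\,(Ay_i)_j,\qquad j\in[K],\end{aligned}\tag{3}$$
and returns $\hat T=\hat A^{-1}$.

The inner loss is linear in the prediction, like the robust losses used by ROBOT. Each inner optimal value is a minimum of linear functions of $A$. Hence $\hat F$ is concave for every $\mathcal H$, including classes of deep networks. One supergradient costs $K$ weighted binary classification problems.

If a fitted posterior $\hat g$ with values in $\Delta$ is available, we can set $y_i=\hat g(x_i)$ and let $\mathcal H$ contain all functions. This *plug-in variant* is the explicit convex program
$$\max_{A\in\mathcal A}\ \Phi(A)-\frac\lambda n\sum_{i,j}\max\{0,-(A\hat g(x_i))_j\}.\tag{4}$$

### 3.2 Theoretical Analysis of COBE

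For each class $j$, define $m^j\in\mathbb R^K$ by
$$m^j_k=\varphi'(A^*_{kk})A^*_{kk}-\varphi'(A^*_{jj})A^*_{kj}.\tag{5}$$
Then $m^j_j=0$. For $\varphi=\log$ we have $m^j_k=1-A^*_{kj}/A^*_{jj}$, so under mild noise $m^j$ points close to the centroid of the facet $\{q_j=0\}$.

**Assumption 1.** *For some $\sigma>0$, the convex cone generated by $\mathcal Q$ contains $m^j\pm\sigma e_k$ for all $j\ne k$.*

This requires inputs at which a class is absent, with varying proportions of the other classes. It does not require inputs at which any class is certain.

**Theorem 3** (Identifiability). *Under Assumption 1, $A^*$ is the unique solution of (2). Conversely, if $A^*$ solves (2) in a finite model, then the cone generated by $\mathcal Q$ contains every $m^j$.*

**Corollary 1.** *Assumption 1 holds in each of the following cases.*

*(a) $\varphi=\log$, all noise rates are at most $\eta<2/5$, and the model is $R$-scattered with*
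$$R^2>1+\frac{\eta^2}{(1-2\eta)^2}.$$

*(b) $\varphi=\log$ and the model is $R$-scattered, where either the noise is uniform with any rate below $1-1/K$ and $R>1$, or it is a cyclic pair flip with rate $\eta<1/2$ and $R^2>1+\frac{K}{K-1}\cdot\frac{\eta^2}{1-2\eta}$.*

*(c) $\varphi(a)=a$, all noise rates are at most $\eta<1/2$, and $\mathrm{conv}(\mathcal Q)\supseteq\{q\in\Delta:\max_kq_k\le\gamma\}$ for some $\gamma>\frac{1-\eta}{(1-2\eta)^2(K-1)}$.*

See Appendices A.5 and A.6 for the proofs. In (a), $R=1.008$ suffices at $\eta=0.1$ and $R=1.055$ suffices at $\eta=0.2$, whereas anchor points require $R=K-1$. In (c), problem (2) is a linear program.

**Remark 2.** Assumption 1 can hold when sufficient scattering fails. Let $\mathcal Q$ consist of the uniform distributions on all sets of $s$ classes, so that $\mathrm{conv}(\mathcal Q)=\{q\in\Delta:\max_kq_k\le1/s\}$. Sufficient scattering requires $s\le K/2$. For $\varphi=\log$ and $\eta<2/5$, Assumption 1 holds whenever $s<(K-1)(1-2\eta)/(1-\eta)$.

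The margin in Corollary 1(a) has the right order.

**Proposition 1** (The price of convexity). *Fix $0<\eta<1/2$ and $R\ge1$. Let $\Psi$ be quasiconvex on a convex subset of $\mathcal A$. Suppose that $A^*$ is the unique minimizer of $\Psi$ under the constraints of (2), for every $R$-scattered model with noise rates at most $\eta$. Then $R^2\ge1+\eta^2/2$.*

See Appendix A.7 for the proof. As $\eta\to0$, the upper and lower bounds on $R^2-1$ differ by a factor of two, uniformly in $K$.

We turn to finite samples. Let $Z$ be the closed convex hull of $\{\mathbb E[h(X)q(X)]:h\in\mathcal H\}$. For any $\sigma>0$, define a bias term and a sampling term by
$$b=\max_{j\ne k,\ \pm}\ \min_{z\in Z}\|\lambda z-(m^j\pm\sigma e_k)\|_1,$$
$$\delta=\sup_{\|w\|_\infty\le1}\Big|\inf_{h\in\mathcal H}\frac1n\sum_ih(x_i)\,w^\top y_i-\inf_{h\in\mathcal H}\mathbb E[h(X)\,w^\top g(X)]\Big|.$$
Let $\kappa=\|A^*\|_1$, which is at most $1/(1-2\eta)$ when the noise rates are at most $\eta<1/2$.

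**Theorem 4** (Finite-sample error and consistency). *Let $\hat F(\hat A)\ge\hat F(A^*)-\tau$ for some $\tau\ge0$, and suppose that*
$$\xi:=\frac{2K(b+\lambda\kappa\delta)+\tau}{\sigma}\le\frac18 .$$
*Then $\hat A$ is invertible and $\|\hat T-T^*\|_1\le3\xi$. The terms $\delta$ and $b$ behave as follows, where $C$ is universal.*

*(a) In (3), if $\mathcal H$ has VC dimension $V$, then $\delta\le C\sqrt{(V+K+\log(1/\zeta))/n}$ with probability at least $1-\zeta$.*

*(b) In (4), with probability at least $1-\zeta$ and simultaneously for all $\hat g$,*
$$\delta\le\frac1n\sum_i\|\hat g(x_i)-g(x_i)\|_1+C\sqrt{\frac{K+\log(1/\zeta)}{n}}.$$

*(c) Suppose Assumption 1 holds and $\mathcal H$ contains the indicators of all sets $\{x:w^\top g(x)>0\}$. Then $b\to0$ as $\lambda\to\infty$. In a finite model, $b=0$ for all large $\lambda$.*

See Appendix A.8 for the proof. In the setting of (c), COBE is consistent whenever $\lambda\to\infty$, $\lambda\delta\to0$ and $\tau\to0$. If $b=0$ at a fixed $\lambda$, estimator (3) attains the rate $n^{-1/2}$. Theorem 2(a) explains why no fixed $\lambda$ can serve all models.

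Part (b) depends on the average posterior error, so one wrong posterior adds $O(1/n)$ to the bound. In the setting that Lin et al. (2023) use to expose MGEO, its effect is exactly zero.

**Proposition 2** (Exact stability). *Suppose $b=0$ when expectations are taken over the empirical distribution of $x_1,\dots,x_n$. Suppose $\hat g(x_i)=g(x_i)$ at all but $\epsilon n$ points, where $\hat g(x_i)\in\Delta$ is arbitrary. If $\epsilon<\sigma/(4\lambda\kappa)$, then $A^*$ is the unique solution of (4).*

See Appendix A.9 for the proof. Table 1 collects the comparison.

Table 1: Estimators of the transition matrix. The entry for COBE refers to Corollary 1(a) with $\eta$ bounded away from $1/2$.

| Method | Identification condition | Convex problem in $T^{-1}$ | Error from one wrong posterior |
|---|---|---|---|
| Anchor-based MGEO | $R=K-1$ | closed form | $\Omega(1)$ |
| Minimum volume | $R>1$ | no | $\Omega(1)$ |
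| ROBOT | true posterior minimizes the robust loss, among others | not guaranteed | $O(1/n)$ under curvature assumptions |
| COBE | $R>1+O(\eta^2)$ | yes | $O(1/n)$, or $0$ under Proposition 2 |

## 4 Conclusion

Under sufficient scattering, the volume is the only identifying metric, and an identifying sample mean inherits both its ranking and its sensitivity to outliers. A margin of order $\eta^2$ is necessary and sufficient for a convex replacement. That replacement has a bilevel form that works directly on noisy labels.

These results have limits. The rigidity theorems do not cover methods that use a parametric form of $q(x)$. The bound of Corollary 1(a) stops at $\eta=2/5$, and general noise up to $1/2$ needs the condition in (c). Problem (3) relies on an inner learner, whose task can be computationally hard, although (4) does not. We report no experiments.

## A Proofs

### A.1 Chains of Comparisons

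For $s\in\mathbb R^K$,
$$\min_{q\in B_1}s^\top q=\frac{\mathbf 1^\top s}{K}-\sqrt{\frac{\|s\|_2^2-(\mathbf 1^\top s)^2/K}{K(K-1)}}.\tag{6}$$
This has the same sign as $\mathbf 1^\top s-\|s\|_2$. Define
$$\mathcal U=\{S\in\mathcal A:\ \|S_j\|_2<S_j\mathbf 1\ \text{ for all }j\}.$$
By (6), $S\in\mathcal U$ exactly when $S$ maps $B_1$ into the interior of $\Delta$. The set $\mathcal U$ is open, contains every positive matrix in $\mathcal A$, and contains no permutation matrix.

**Lemma 1.** *Let $T,T'\in\mathcal T$ with $T\in T'\mathcal U$. There is a finite sufficiently scattered model with true matrix $T$ whose noisy posteriors all lie in $\mathrm{conv}(T')$.*

*Proof.* Write $T=T'S$. The polytope $\{q\in\Delta:Sq\ge0\}$ contains $\Delta\cap B_R$ for some $R>1$. Let $q(X)$ be uniform on its vertices. Then $Tq=T'(Sq)\in\mathrm{conv}(T')$. ∎

For an open set $\Omega\subseteq\mathcal T$, write $T\prec_\Omega T'$ if a finite sequence in $\Omega$ leads from $T'$ to $T$, with each step a right multiplication by an element of $\mathcal U$.

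We use the Chow–Rashevskii theorem (Chow, 1939). Suppose a family of smooth vector fields on a connected manifold, together with its iterated Lie brackets, spans every tangent space. Then any two points are joined by finitely many forward or backward flow segments of fields in the family.

**Lemma 2.** *Let $T_0,T_1$ lie in the same connected component of $\Omega\cap\{\mathrm{vol}=c\}$, and let $T\in\Omega\cap T_1\mathcal U$. Then $T\prec_\Omega T_0$.*

*Proof.* Let $\mathfrak g$ be the space of matrices with zero column sums. For $L\in\mathfrak g$, define $\theta(L)_j=\sum_{k\ne j}L_{jk}$, so that $\mathrm{tr}\,L=-\mathbf 1^\top\theta(L)$. For $S=e^{tL}$ we have $S_j\mathbf 1-\|S_j\|_2=t\,\theta(L)_j+O(t^2)$. Hence
$$\theta(L)>0\ \Longrightarrow\ e^{tL}\in\mathcal U\ \text{ for all small }t>0.\tag{7}$$

The tangent space of $\{\mathrm{vol}=c\}$ at $M$ is $\{ML:L\in\mathfrak g,\ \mathrm{tr}\,L=0\}$. Consider the fields $M\mapsto ML$ with $L\in\ker\theta$. They are tangent to this level set, their flows are $Me^{tL}$, and their brackets correspond to matrix commutators. On three coordinates, with zeros elsewhere, take
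$$L=\begin{pmatrix}0&1&-1\\0&-1&0\\0&0&1\end{pmatrix},\quad L'=\begin{pmatrix}-1&0&0\\1&0&-1\\0&0&1\end{pmatrix},\quad LL'-L'L=\begin{pmatrix}1&1&-3\\-1&-1&3\\0&0&0\end{pmatrix}.$$
Both $L$ and $L'$ lie in $\ker\theta$, and $\theta(LL'-L'L)=2(e_2-e_1)$. After permuting coordinates, these vectors span all vectors with zero sum. So $\ker\theta$ and its commutators span the traceless part of $\mathfrak g$.

The Chow–Rashevskii theorem gives $T_1=T_0e^{L_1}\cdots e^{L_m}$ with $L_i\in\ker\theta$, along a broken curve inside $\Omega$. Replace each $L_i$ by $L_i^\epsilon=L_i+\epsilon(\mathbf 1\mathbf 1^\top-KI)$, for which $\theta(L_i^\epsilon)=\epsilon(K-1)\mathbf 1$. For small $\epsilon>0$ the new curve stays in $\Omega$. Since $\mathcal U$ is open, its endpoint $T_1^\epsilon$ still satisfies $T\in T_1^\epsilon\mathcal U$.

Finally, write $e^{L_i^\epsilon}=(e^{L_i^\epsilon/N})^N$. For large $N$, (7) turns the new curve into a chain from $T_0$ to $T_1^\epsilon$, and one more step reaches $T$. ∎

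### A.2 From Local to Global Comparisons

**Lemma 3.** *Let $T$ be invertible and stochastic, and let $g\in\mathrm{conv}(T)$. There is a path of stochastic matrices from $T$ to a permutation matrix along which the simplex contains $g$ and has volume at least $\mathrm{vol}(T)$.*

*Proof.* Write $g=\sum_kq_kt_k$ with $q\in\Delta$, where $t_k$ are the columns. Call a column *pure* if it is a unit vector. If $T$ is not a permutation matrix, some column is impure. By induction, it suffices to find a path that lowers the number of nonzero entries.

Suppose an impure column $k$ has $q_k=0$. Shift mass between two of its nonzero entries. This preserves $g$, and the determinant is affine in the shift. In one direction the volume does not decrease, and we follow it until an entry vanishes.

Otherwise, choose a row $i$ with nonzero entries in two columns $k,l$. Such a row exists because $T$ has more than $K$ nonzero entries. The two columns are not both pure. If one is pure, say $t_l=e_i$, move $t_k$ directly away from $e_i$ until its $i$th entry vanishes. The simplex only grows.

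If both are impure, then $q_k,q_l>0$. For $s\in[-q_kT_{ik},\,q_lT_{il}]$, replace them by
$$\frac{q_kt_k+se_i}{q_k+s}\qquad\text{and}\qquad\frac{q_lt_l-se_i}{q_l-s}.$$
The denominators are positive, and $g$ remains a convex combination of the columns. The volume has the form $|\alpha+\beta s|/((q_k+s)(q_l-s))$, because the $s^2$ term in the numerator has two equal columns. This is a convex function divided by a positive concave one. The set where it is below its value at zero is therefore an interval that omits zero. Move away from this interval to an endpoint, where an entry vanishes. ∎

**Lemma 4.** *Let $\Omega=\mathcal T$, or let $\Omega=\{T\in\mathcal T:g\in\mathrm{int\,conv}(T)\}$ for a fixed $g$. If $T,T'\in\Omega$ and $\mathrm{vol}(T)<\mathrm{vol}(T')$, then $T\prec_\Omega T'$.*

*Proof.* Consider the second case first, and note that $g>0$. Let $M[\alpha]=\alpha M+(1-\alpha)g\mathbf 1^\top$ be the dilation of $M$ about $g$. Its volume is $\alpha^{K-1}\mathrm{vol}(M)$. If $M\in\Omega$ and $0<\alpha<1$, then $M^{-1}M[\alpha]$ is a positive matrix.

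Choose $T^+=T[\alpha]\in\Omega$ with $\alpha>1$, and choose $c$ with $\mathrm{vol}(T)<c<\min\{\mathrm{vol}(T^+),\mathrm{vol}(T')\}$. Two applications of Lemma 3 give a path $M_s$, $0\le s\le1$, from $T'$ to a column permutation of $T^+$. Its simplices contain $g$ and have volume above $c$. Shrink each about $g$ to volume $c$, obtaining positive matrices $N_s$.

To keep $g$ in the interior, translate:
$$\tilde N_s=N_s+\epsilon_s(g-N_su)\mathbf 1^\top,\qquad\epsilon_s=\epsilon s(1-s).$$
Translation preserves volume, and $\tilde N_s$ is positive for small $\epsilon>0$. Also $\tilde N_s^{-1}g=(1-\epsilon_s)N_s^{-1}g+\epsilon_su>0$, including at the two endpoints. Thus $N_0$ and $N_1$ are connected in $\Omega\cap\{\mathrm{vol}=c\}$.

Both $T'^{-1}N_0$ and $N_1^{-1}T$ are positive, so they belong to $\mathcal U$. Lemma 2 now gives $T\prec_\Omega N_0\prec_\Omega T'$.

For $\Omega=\mathcal T$, use the same argument, but dilate each simplex about its own centroid and omit the translation. The centroid is a positive vector, since an invertible stochastic matrix has no zero row. The two applications of Lemma 3 may now use different points $g$. ∎

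### A.3 Proof of Theorem 1

Suppose (1) is identifying. If $T\in T'\mathcal U$, then $T'$ is not a column permutation of $T$, so Lemma 1 forces $\mathcal M(T)<\mathcal M(T')$. Lemma 4 extends this inequality to all pairs with $\mathrm{vol}(T)<\mathrm{vol}(T')$.

The converse is the argument of Fu et al. (2015) and C.-H. Lin et al. (2015). Let $T$ enclose the posteriors and put $S=T^{-1}T^*$. Then $Sq\ge0$ on $\Delta\cap B_R$, so $\|S_j\|_2\le S_j\mathbf 1$ by (6). The row sums total $K$. The Hadamard and AM–GM inequalities give $|\det S|\le1$.

Equality forces $\|S_j\|_2=S_j\mathbf 1=1$ for all $j$. Then $S_j$ vanishes at a point of $B_1$ and is nonnegative on a neighborhood of that point in $\Delta$. By linearity it is nonnegative on all of $\Delta$. So each $S_j$ is a unit vector and $S$ is a permutation matrix. Every other enclosing matrix therefore has larger volume than $T^*$. ∎

### A.4 Proof of Theorem 2

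(a) Put $g=t+\epsilon(t-\bar t)$, and let $T'$ be $T$ with $t$ replaced by $g$. For small $\epsilon$ we have $T'\in\mathcal D$ and $\mathrm{conv}(T)\subsetneq\mathrm{conv}(T')$. Let $\mu$ be uniform on the columns of $T$. This is a model with anchor points for $T$, so $J(T,\mu)<J(T',\mu)<\infty$.

For $0<s<1$, the law $\mu_s=(1-s)\mu+s\delta_g$ is a model with anchor points for $T'$. Hence $J(T',\mu_s)<J(T,\mu_s)$. If $\rho(T,g)$ were finite, letting $s\to0$ would give a contradiction.

(b) Let $\Omega=\{T\in\mathcal D:g\in\mathrm{int\,conv}(T)\}$, and take $T,T'\in\Omega$ with $T\in T'\mathcal U$. Let $\mu$ come from Lemma 1. For every $s\in(0,1)$, the mixture $(1-s)\delta_g+s\mu$ is sufficiently scattered for $T$ and enclosed by $T'$. Letting $s\to0$ gives
$$\rho(T,g)\le\rho(T',g).\tag{8}$$
So (8) holds whenever $T\prec_\Omega T'$.

Put $S_\alpha=\alpha I+(1-\alpha)u\mathbf 1^\top$, which lies in $\mathcal U$ for $0<\alpha<1$. If $T_0,T_1$ lie in one component of a level set in $\Omega$, Lemma 2 gives $\rho(T_1S_\alpha,g)\le\rho(T_0,g)$ for $\alpha<1$ close to one. Let $\alpha\to1$ and exchange the two matrices. This shows that $\rho(\cdot,g)$ is constant on the component.

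Every point of $\Omega$ has a neighborhood $\{MS_\alpha\}\subseteq\Omega$, where $M$ ranges over a connected open part of its level set and $\alpha$ over an interval around one. On this neighborhood $\rho(\cdot,g)$ depends only on $\alpha$. It is nondecreasing in $\alpha$ by (8), since $S_\alpha S_{\alpha'}=S_{\alpha\alpha'}$.

(c) Dilate $T$ and $T'$ slightly about their centroids, using a larger factor for $T'$. Then $g$ is interior to both simplices and the volume inequality is strict. Apply Lemma 4 and (8), and let both factors tend to one. ∎

### A.5 Proof of Theorem 3

For $A\in\mathcal A$, put
$$S=AT^*,\qquad W=S-I,\qquad D=\sum_j\max_{k\ne j}|W_{jk}|.$$
The columns of $W$ sum to zero. Hence $\|W\|_1\le2D$ and $\|S_j\|_\infty\le1+D$.

We have $A-A^*=WA^*$ and $\sum_{j,k}W_{jk}\,\varphi'(A^*_{kk})A^*_{kk}=0$. Concavity therefore gives
$$\Phi(A)-\Phi(A^*)\le\sum_{j,k}\varphi'(A^*_{jj})W_{jk}A^*_{kj}=-\sum_jW_jm^j.$$
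For each $j$, choose $k\ne j$ maximizing $|W_{jk}|$. Let $z^j=m^j\pm\sigma e_k$, with the sign opposite to that of $W_{jk}$. Since $z^j_j=0$, we have $S_jz^j=W_jm^j-\sigma|W_{jk}|$. Summing gives
$$\Phi(A)+\sum_jS_jz^j\le\Phi(A^*)-\sigma D.\tag{9}$$
If $A$ is feasible, then $Sq\ge0$ on $\mathcal Q$, so $S_jz^j\ge0$ by Assumption 1. Thus $\Phi(A)<\Phi(A^*)$ unless $D=0$, which means $A=A^*$.

For the converse, write (2) in the variable $S$. It has finitely many linear constraints, so the KKT conditions hold at $S=I$. They give numbers $\nu_k$ and vectors $w^j$ in the cone generated by $\{q\in\mathcal Q:q_j=0\}$ such that
$$\varphi'(A^*_{jj})A^*_{kj}+w^j_k=\nu_k\qquad\text{for all }j,k.$$
Taking $j=k$ gives $\nu_k=\varphi'(A^*_{kk})A^*_{kk}$. Hence $w^j=m^j$. ∎

### A.6 Proof of Corollary 1

It suffices to show that $m^j_k>0$ for $k\ne j$, and that $\mathrm{conv}(\mathcal Q)$ contains a neighborhood of $\bar m^j=m^j/\mathbf 1^\top m^j$ in facet $j$.

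Let the noise rates be at most $\eta<1/2$, put $r=\eta/(1-\eta)$, and let $a$ be row $k$ of $A^*$. For $j\ne k$, the equation $\sum_ia_iT^*_{ij}=0$ gives $|a_j|\le r\|a\|_\infty$. So $\|a\|_\infty=|a_k|$. The equation $\sum_ia_iT^*_{ik}=1$ gives $|a_k|\ge1$ and $|T^*_{kk}a_k-1|\le\eta r|a_k|$. Since $1-\eta-\eta r=1-r>0$, it follows that
$$1\le A^*_{kk}\le\frac1{1-r},\qquad|A^*_{kj}|\le rA^*_{kk}\quad(j\ne k).\tag{10}$$

(a) Let $v=(A^*_{kj}/A^*_{jj})_{k\ne j}$, so that $m^j$ equals $\mathbf 1-v$ off coordinate $j$. By (10), $\sum_kv_k=1/A^*_{jj}-1\le0$, and so $\mathbf 1^\top m^j\ge K-1$.

Let $M$ be $T^*$ with row and column $j$ deleted. From $T^*A^*=I$ we get $Mv=-(T^*_{kj})_{k\ne j}$. Since $\|Mv\|_1\ge(1-2\eta)\|v\|_1$,
$$\|v\|_1\le\frac{\eta}{1-2\eta}.\tag{11}$$
The entries of $v$ have nonpositive sum, so $\max_kv_k\le\|v\|_1/2<1$ when $\eta<2/5$. Thus $m^j_k>0$ for $k\ne j$.

Let $\bar v$ be the mean entry of $v$. Within the facet, $\bar m^j$ differs from the centroid by $-(v-\bar v\mathbf 1)/\mathbf 1^\top m^j$. The centroid is the orthogonal projection of $u$ onto the facet, so
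$$K(K-1)\|\bar m^j-u\|_2^2\le1+\frac K{K-1}\|v-\bar v\mathbf 1\|_2^2.\tag{12}$$
The triangle inequality gives $\|v-\bar v\mathbf 1\|_2^2\le\frac{K-2}{K-1}\|v\|_1^2$. The right side of (12) is therefore at most $1+\|v\|_1^2<R^2$, and $\bar m^j$ is interior to $B_R$.

By (11), the entries of $\bar m^j$ are also at most $(1-\eta)/((1-2\eta)(K-1))$. This proves the last claim of Remark 2. The other claim holds because the largest coordinate attained on $B_1$ is $2/K$.

(b) For uniform noise, $v$ is constant and nonpositive, so $\bar m^j$ is the centroid. For a cyclic pair flip, the entries of $v$ are $(-r)^k$ for $1\le k<K$. They are below one, have nonpositive sum, and satisfy $\|v\|_2^2\le r^2/(1-r^2)=\eta^2/(1-2\eta)$. Apply (12).

(c) Here $m^j_k=A^*_{kk}-A^*_{kj}$, which lies in $[1-r,(1+r)/(1-r)]$ by (10). The ratio of these endpoints is $(1-\eta)/(1-2\eta)^2$. So the entries of $\bar m^j$ off coordinate $j$ lie in $(0,\gamma)$. ∎

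### A.7 Proof of Proposition 1

Let $P$ be the cyclic shift, $T=(1-\eta)I+\eta P$ and $T'=T^\top$. Denote their inverses by $A$ and $A'$. The two matrices commute, so $S=A'T$ is orthogonal and fixes $u$. With $r=\eta/(1-\eta)$, expanding $S=(I+rP^{-1})^{-1}(I+rP)$ gives
$$S_{jj}=\frac{1-r^2}{1-(-r)^K}\le\frac1{1+r^2}.$$
Let $n_j$ be the unit vector along $e_j-u$, and define $\psi\in(0,\pi)$ by
$$\cos\psi=n_j^\top Sn_j=\frac{KS_{jj}-1}{K-1}\le S_{jj}.$$
Then $\tan^2(\psi/2)\ge r^2/(2+r^2)\ge\eta^2/2$.

Suppose $R^2<1+\eta^2/2$. Every $q\in B_R$ with $q_j=0$ has the form $u+(z-n_j)/\sqrt{K(K-1)}$, where $z\perp n_j$ and $\|z\|_2^2\le R^2-1$. For such $q$,
$$K(Sq)_j=1-\cos\psi+n_j^\top Sz\ge1-\cos\psi-\sin\psi\,\sqrt{R^2-1}>0.$$
By compactness, $(1-\epsilon)q+\epsilon Sq\ge0$ on $\Delta\cap B_R$ for small $\epsilon>0$.

Thus $A_\epsilon=(1-\epsilon)A+\epsilon A'\ne A$ is feasible for the model with matrix $T$ and $\mathcal Q=\Delta\cap B_R$. Uniqueness and quasiconvexity give
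$$\Psi(A)<\Psi(A_\epsilon)\le\max\{\Psi(A),\Psi(A')\},$$
so $\Psi(A)<\Psi(A')$. Exchanging $T$ and $T'$ replaces $S$ by $S^\top$, which has the same diagonal. This gives the reverse inequality, a contradiction. ∎

### A.8 Proof of Theorem 4

Use the notation of Appendix A.5, and put $\beta=b+\lambda\kappa\delta$. We have $A_jg=S_jq$ and $\|A_j\|_\infty\le\kappa\|S_j\|_\infty$. The definitions of $\delta$ and $b$ give
$$\lambda\inf_h\frac1n\sum_ih(x_i)A_jy_i\ \le\ \lambda\min_{z\in Z}S_jz+\lambda\kappa\delta\|S_j\|_\infty\ \le\ S_jz^j+\beta(1+D).$$
Inequality (9) does not use feasibility, so
$$\hat F(A)\le\Phi(A^*)-\sigma D+K\beta(1+D).\tag{13}$$
Since $A^*g\ge0$, we also have $\hat F(A^*)\ge\Phi(A^*)-K\beta$.

At $A=\hat A$, these bounds give $(\sigma-K\beta)D\le2K\beta+\tau=\sigma\xi$. As $K\beta\le\sigma/16$, we get $D\le16\xi/15$ and $\|W\|_1\le32\xi/15\le4/15$. So $S$ is invertible, and
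$$\|\hat T-T^*\|_1=\|T^*(S^{-1}-I)\|_1\le\frac{\|W\|_1}{1-\|W\|_1}\le\frac{32}{11}\,\xi\le3\xi .$$

(a) We have
$$\delta\le\max_{w\in\{\pm1\}^K}\ \sup_{h\in\mathcal H}\Big|\frac1n\sum_ih(x_i)w_{\tilde y_i}-\mathbb E[h(X)w_{\tilde Y}]\Big|.$$
For fixed $w$, the signs $w_{\tilde y_i}$ do not change the Rademacher complexity of $\mathcal H$, which is $O(\sqrt{V/n})$. Symmetrization, McDiarmid's inequality and a union bound over the $2^K$ vectors prove the claim.

(b) When $\mathcal H$ contains all functions, the two infima are the empirical mean of $\min\{0,w^\top\hat g\}$ and the expectation of $\min\{0,w^\top g\}$. Replacing $\hat g$ by $g$ costs at most the stated average error. By the contraction inequality, the Rademacher complexity of the remaining class is at most a constant times
$$\mathbb E\Big\|\frac1n\sum_i\varepsilon_ig(x_i)\Big\|_1\le\sqrt{K/n},$$
where $\varepsilon_i$ are independent signs. Apply symmetrization and McDiarmid's inequality again.

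(c) The support function of $Z$ is $w\mapsto\mathbb E\max\{0,w^\top q(X)\}$. Hence $Z$ contains $\mathbb E[h(X)q(X)]$ for every measurable $h$ with values in $[0,1]$. The sets $\lambda Z$ increase with $\lambda$, and their union is a convex cone.

This cone contains $\mathbb E[q(X)\mid q(X)\in N]$ for every neighborhood $N$ of a point of $\mathcal Q$. Its closure therefore contains the cone generated by $\mathcal Q$. In a finite model, no closure is needed. Assumption 1 involves finitely many vectors, so both claims follow. ∎

### A.9 Proof of Proposition 2

Let $F_0$ be objective (4) with the exact posteriors. Apply (13) to the empirical distribution, for which $b=\delta=0$. This gives $F_0(A)-F_0(A^*)\le-\sigma D$.

For any $y\in\Delta$,
$$\|Ay-A^*y\|_1=\|WA^*y\|_1\le2\kappa D.$$
So the contribution of one point to $\hat F(A)-\hat F(A^*)$ is at most $2\lambda\kappa D/n$ in absolute value. Replacing $\epsilon n$ points gives
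$$\hat F(A)-\hat F(A^*)\le-(\sigma-4\lambda\kappa\epsilon)D,$$
which is negative unless $A=A^*$. ∎

## B Related Work

We group the closest work by the tool it uses.

**Volume Minimization.** Fu et al. (2015) and C.-H. Lin et al. (2015) proved that minimum volume identifies a sufficiently scattered simplex, and Li et al. (2021) brought this result to label noise. Barbarino et al. (2025) analyze its robustness under an enlarged scattering radius. Li et al. (2026) give a non-asymptotic analysis of a scalable minimum volume estimator. These works show that the volume is sufficient. We know of no earlier converse such as Theorems 1 and 2, whose formulation comes from the free metric in the framework of Lin et al. (2023).

**Convex Methods for Simplex Recovery.** The variable $T^{-1}$ is standard in spectral unmixing (Chan et al., 2009), and the hinge penalty in (4) is that of Bioucas-Dias (2009). Both works keep the nonconvex determinant. C.-H. Lin et al. (2018) solve a convex problem over inscribed ellipsoids, after enumerating the facets of the data hull, which can be exponentially many. Ge and Zou (2015) find faces one at a time under different geometric assumptions. These last two methods do not minimize an objective over $T$, so they are compatible with our rigidity theorems and Proposition 1.

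**Estimation Without Posteriors.** The identity behind (3) is that of backward correction (Natarajan et al., 2013; Patrini et al., 2017). Searching over sets of inputs comes from mixture proportion estimation (Blanchard et al., 2010), which Katz-Samuels et al. (2019) extend to several classes under joint irreducibility. De Juan et al. (2026) obtain finite-sample guarantees through selective classification, with a bias that vanishes when approximate anchor points exist. COBE instead searches for sets where one class is absent, and combines these searches in a single concave objective.
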